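# Worst-case Tails in Every Dimension: Sharp Structure and the Threshold for Escaping Mass

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a density is known only up to a threshold, a tail expectation can be bounded by maximizing it over all convex extrapolations. For one variable and a bounded objective, Lam and Mottet showed that the maximum is either attained by three linear segments or approached by sending mass to infinity. We extend and sharpen this theorem. We allow any dimension, convexity or higher-order monotonicity along rays, and unbounded objectives under a necessary and sufficient growth condition. We prove that an optimizer exists exactly when the tail mass does not exceed a critical value, and we give a formula for this value in the convex case. In dimension two or more, two segments per ray suffice, regardless of how many moment constraints are added. The segment counts are sharp. The light-or-heavy dichotomy, however, is special to one dimension: in higher dimensions a unique worst case can have Gaussian, exponential or power-law radial decay.

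## 1. Introduction

Extreme losses often depend on several risk factors, and data on their joint extremes are scarce. One response is to replace a parametric tail model by a shape condition and report the largest risk compatible with it. Lam and Mottet (2017) developed this idea for a univariate density that is convex beyond a threshold $a$. Their main theorem says that the worst case of a bounded expectation $E[h(X);X\ge a]$ is either a piecewise linear density with bounded support or a limit in which mass escapes. Two examples show what the theorem leaves open.

**Example 1.** Let $h(a+t)$ equal $2$ for $0\le t<1$, $0$ for $1\le t<3$, and $1$ for $t\ge3$. Which alternative occurs? The test of Lam and Mottet does not apply, because $h$ is not quasi-concave.

**Example 2.** A bivariate density is known on the unit disc, and $h(x)=(1-1/|x|)\mathbf 1\{|x_2|\le1\}$ outside it. On almost every ray, $h$ is quasi-concave with bounded support. In one dimension this guarantees that the worst case is attained. Does it in the plane?

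This paper gives a theory that covers both questions. We return to the examples in Section 7.

## 2. Approach and Main Contributions

Lam and Mottet name multivariate distributions as the first extension of their work to pursue. Joint convexity cannot be assumed outside a bounded region. In dimension $d\ge2$, a non-negative integrable convex function on an open half-space is zero, since it vanishes on almost every line parallel to the boundary. We therefore impose convexity *along rays*, which holds far enough out for normal and Student densities. More generally, we impose monotonicity of order $D\ge2$ along rays, with $D=2$ being convexity. Boundary values are prescribed in every direction, so for $d\ge2$ there is a continuum of constraints.

Our results are as follows.

1. **Attainment.** There is a critical mass $\beta^*$ such that the worst case is attained if and only if the tail mass $\beta$ is at most $\beta^*$. Beyond it the bound is affine in $\beta$, with an explicit slope, and the excess mass escapes. The objective need not be bounded, quasi-concave, or convergent at infinity (Theorem 1).
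2. **Structure.** For $d\ge2$, it suffices to use $D$ knots per ray, against $D+1$ for $d=1$. Any finite number of moment constraints can be added without raising the count $D$ (Theorems 1 and 4).
3. **Sharpness.** Every feasible density with that many knots is the unique worst case for the probability of some event. For $d\ge2$, this produces worst cases whose tails are neither extremely light nor extremely heavy (Theorem 2 and Corollary 1).
4. **Computation.** For convex tails, the bound and $\beta^*$ are obtained from two-variable problems on individual rays. Requiring continuity across rays does not lower the bound (Theorem 3).

Section 3 reviews earlier work, and Section 4 presents the main theorems. Sections 5 and 6 treat computation and moment constraints. Section 7 solves the examples and Section 8 concludes. Supporting proofs are in the Appendix.

## 3. Related Work

### 3.1. Shape-constrained Tail Bounds

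The closest works are Lam and Mottet (2017) and Mottet and Lam (2017). The latter treats univariate tails of any order $D$ with moment constraints and possibly unbounded objectives. It obtains splines whose number of knots grows with the number of constraints, and it represents escaping mass by a slack variable. The univariate upper bound of $D+1$ knots is therefore known. Bai, Lam and Zhang (2023) study calibration, conservativeness and computation, also in one dimension.

In several dimensions, Lam, Liu and Zhang (2021) use orthounimodality, a first-order condition, and obtain a finite-dimensional reduction in the bivariate case. Popescu (2005) and Van Parys, Goulart and Morari (2019) combine global shape conditions with finitely many moments. To our knowledge, the critical mass, the constraint-independent knot count and the characterization of unique worst cases have not appeared in this literature.

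### 3.2. Sources of the Techniques

The mixture representation below is due to Williamson (1956), and its use for tail bounds to the first two papers above. Reduction to finitely many atoms goes back to Richter (1957); see also Winkler (1988). We remove mixtures using Lyapunov's convexity theorem in the form of Dvoretzky, Wald and Wolfowitz (1951). Aumann and Perles (1965) studied a continuum of problems coupled by finitely many integral constraints.

For Wasserstein balls, Gao and Kleywegt (2023) characterize the existence of worst cases through a growth rate and a scalar multiplier; see also Yue, Kuhn and Wiesemann (2022). Our growth rate plays an analogous role. The sharpness construction uses the theorem of Hobby and Rice (1965).

## 4. Formulation and Results

### 4.1. Formulation

Fix $d\ge1$ and $D\ge2$. For $d\ge2$, let $\Theta$ be a Borel subset of the unit sphere and $\omega$ the surface measure, with $\omega(\Theta)>0$. For $d=1$, let $\Theta=\{1\}$ with unit mass. Given a Borel threshold $a:\Theta\to(0,\infty)$, the tail region is
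$$T=\{(a(\theta)+t)\theta:\theta\in\Theta,\ t\ge0\}.$$
For a function $g$ on $T$, write $g_\theta(t)=g((a(\theta)+t)\theta)$. With $w_\theta(t)=(a(\theta)+t)^{d-1}$, put
$$\langle g,f\rangle=\int_Tgf\,dx=\int_\Theta\int_0^\infty g_\theta f_\theta w_\theta\,dt\,d\omega,\qquad m(f)=\langle1,f\rangle .$$

A function $u\in C^{D-2}[0,\infty)$ is *$D$-monotone* if $(-1)^ju^{(j)}$ is non-negative, non-increasing and convex for $0\le j\le D-2$. Let $\eta_0,\dots,\eta_{D-1}$ be Borel functions on $\Theta$. Let $\mathcal F$ consist of the integrable Borel $f$ on $T$ such that, for almost every $\theta$, $f_\theta$ is $D$-monotone and
$$(-1)^jf_\theta^{(j)}(0)=\eta_j(\theta)\quad(0\le j\le D-2),\qquad(-1)^{D-1}f_{\theta,+}^{(D-1)}(0)\le\eta_{D-1}(\theta).$$
The subscript $+$ denotes a right derivative. Functions equal almost everywhere are identified. We study
$$Z(\beta)=\sup\{\langle h,f\rangle:f\in\mathcal F,\ m(f)=\beta\}.\tag{1}$$
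For $D=2$ we write $\eta=\eta_0$ and $\nu=\eta_1$. The program of Lam and Mottet is the case $d=1$, $D=2$, after a translation making $a>0$.

Let $v(y)=(1,y,\dots,y^{D-1})^\top$, and let $\mathcal C$ be the convex cone generated by $\{v(y):y\ge0\}$. Define $c(\theta)\in\mathbb R^D$ by $c_i=i!\,\eta_{D-1-i}$ for $0\le i<D$. The following holds throughout.

**Assumption 1.** The values of $a$ lie in a compact subset of $(0,\infty)$, and those of $c$ lie in a compact subset of the interior of $\mathcal C$.

For $D=2$, this says that $a,\eta,\nu$ are bounded and bounded away from zero.

To describe the admissible objectives, set
$$I_\theta g(y)=\int_0^y\frac{(y-t)^{D-1}}{(D-1)!}g_\theta(t)w_\theta(t)\,dt,\qquad H_\theta=I_\theta h,\qquad M_\theta=I_\theta1,$$
and $q(y)=(1+y)^{D-1}$. The *growth rate* of $g$ is
$$\lambda(g)=\inf\Big\{\lambda\in\mathbb R:\int\psi^g_\lambda\,d\omega<\infty\Big\},\qquad\psi^g_\lambda(\theta)=\sup_{y\ge0}\frac{I_\theta g(y)-\lambda M_\theta(y)}{q(y)}.\tag{2}$$
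Let $\mathcal H$ be the vector space of Borel $g:T\to\mathbb R$ with $\lambda(|g|)<\infty$. It contains all bounded Borel functions. By Lemma 2 below, it consists exactly of the functions integrable against every $f\in\mathcal F$.

### 4.2. Characterization of the Worst Case

Call $f\in\mathcal F$ an *$n$-spline* if, for almost every $\theta$,
$$f_\theta(t)=\sum_{i=1}^np_i\frac{(y_i-t)_+^{D-1}}{(D-1)!},\qquad p_i,y_i\ge0,\qquad\sum_ip_i=c_0(\theta).$$
The weights $p_i$ and knots $y_i$ depend on $\theta$. For $D=2$, such a profile has at most $n$ linear segments before it vanishes. Put
$$N=D+1\ \text{ if }d=1,\qquad N=D\ \text{ if }d\ge2 .$$

For $h\in\mathcal H$, let $\lambda^*=\lambda(h)$ and $L(f)=\langle h-\lambda^*,f\rangle$. Let $\mathcal K$ be the set of maximizers of $L$ over $\mathcal F$, with no constraint on the mass. Define
$$\beta_0=\inf_{\mathcal F}m,\qquad\beta^*=\sup_{\mathcal K}m,$$
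with the convention $\beta^*=\infty$ if $\mathcal K$ is empty.

**Theorem 1.** *Program (1) is feasible exactly for $\beta\in[\beta_0,\infty)$. If $h\in\mathcal H$, then $\lambda^*$ and $Z(\beta)$ are finite, and the following hold.*

1. *If $\beta_0\le\beta\le\beta^*$, some $N$-spline is optimal.*
2. *If $\beta>\beta^*$, no optimal solution exists, and*
$$Z(\beta)=Z(\beta^*)+\lambda^*(\beta-\beta^*).$$
*Every maximizing sequence satisfies $\liminf_k\int_{T\cap\{|x|>R\}}f^{(k)}\ge\beta-\beta^*$ for all $R$. Some maximizing sequence of $N$-splines converges almost everywhere to a $D$-spline $f^*$ that is optimal for mass $\beta^*$. For $d\ge2$, the sequence can be chosen so that $f^{(k)}=f^*$ outside a set of directions of measure $2^{-k}\omega(\Theta)$.*

*If instead $h\notin\mathcal H$ is Borel and bounded below, then $Z(\beta)=\infty$ for all $\beta>\beta_0$.*

Taking $d=1$, $D=2$ and $h$ bounded recovers Theorem 1 of Lam and Mottet (2017). Indeed, in Part 2 the largest knot $y$ must tend to infinity, and the last slope has absolute value at most $2\beta/y^2$.

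The slope $\lambda^*$ is the value of a unit of escaping mass. In one dimension it is an upper limit. In general it is decided by a volume test.

**Proposition 1.** *If $d=1$, then $h\in\mathcal H$ if and only if $\int_0^y|h(a+t)|\,dt=O(y)$ as $y\to\infty$, and in that case $\lambda^*=\limsup_{y\to\infty}H(y)/M(y)$. For any $d$ and bounded $h$,*
$$\lambda^*=\inf\Big\{\lambda:\int R_\lambda^d\,d\omega<\infty\Big\},\qquad R_\lambda(\theta)=\sup\big(\{0\}\cup\{y:H_\theta(y)>\lambda M_\theta(y)\}\big).$$

*Proof.* See Appendix A. ∎

The next theorem shows that no member of the class of $N$-splines can be dispensed with, even when the objective is a probability.

**Theorem 2.** *Let $f\in\mathcal F$ and $\beta=m(f)$. The following are equivalent.*

1. *$f$ is an $N$-spline.*
2. *$f$ is the unique optimal solution of (1) for $h=\mathbf 1_A$, for some Borel set $A$.*
3. *$f$ is the unique optimal solution of (1) for some $h\in\mathcal H$.*

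*If $d\ge2$ and $D=2$, the set $A$ can be chosen to meet each ray in a bounded, possibly empty, interval.*

*Proof.* We construct an indicator whose transform touches a polynomial majorant exactly at the knots of $f$. See Appendix A. ∎

A spline has bounded support on almost every ray, but the endpoints need not be bounded over directions. This permits the intermediate tails that the univariate theorem excludes.

**Corollary 1.** *Let $d\ge2$ and $D=2$, let $\Theta$ be the whole sphere, and let $a,\eta,\nu$ be constant. For every spherically symmetric $f_0\in\mathcal F$ there is a Borel set $A$ such that (1), with $h=\mathbf 1_A$ and $\beta=m(f_0)$, has a unique optimal solution $f$, and*
$$\int_{|x|>r}f\,dx=\int_{|x|>r}f_0\,dx\qquad\text{for all }r\ge a.$$

*Proof.* See Appendix A. ∎

### 4.3. Main Steps of the Argument

#### 4.3.1. Reduction to a Family of Moment Problems

Assumption 1 gives $\kappa>0$ such that
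$$\kappa\,y^D(1+y)^{d-1}\le M_\theta(y)\le\kappa^{-1}y^D(1+y)^{d-1}.\tag{3}$$
It also gives $C_0$ such that $\int q\,dQ\le C_0$ whenever $\int v\,dQ=c(\theta)$.

**Lemma 1.** *The formula*
$$f_\theta(t)=\int\frac{(y-t)_+^{D-1}}{(D-1)!}\,Q_\theta(dy)\tag{4}$$
*defines an affine bijection, up to null sets, between $\mathcal F$ and the non-negative Borel kernels $Q$ on $[0,\infty)$ with $\int v\,dQ_\theta=c(\theta)$ and $\iint M_\theta\,dQ_\theta\,d\omega<\infty$. If $g\ge0$ or $gf$ is integrable, then $\langle g,f\rangle=\iint I_\theta g\,dQ_\theta\,d\omega$.*

*Proof.* See Appendix A. ∎

Thus $n$-splines correspond to kernels with at most $n$ atoms. We write $m_\theta(f)=\int M_\theta\,dQ_\theta$ for the mass on a ray. The set $\mathcal F$ is closed under countable convex combinations of finite mass. It is also closed under *pasting*, that is, using one element on a Borel set of directions and another on its complement.

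**Lemma 2.** *The mass is unbounded on $\mathcal F$. A Borel function $g$ belongs to $\mathcal H$ if and only if $\langle|g|,f\rangle<\infty$ for all $f\in\mathcal F$. In that case:*

1. *There is $C_g<\infty$ with $\langle|g|,f\rangle\le C_g\,m(f)$ on $\mathcal F$.*
2. *$\Phi_g(\lambda):=\sup_{f\in\mathcal F}\langle g-\lambda,f\rangle$ is finite if and only if $\psi_\lambda^g$ is integrable.*

*Moreover, $\lambda(\cdot)$ is finite and sublinear on $\mathcal H$.*

*Proof.* See Appendix A. ∎

#### 4.3.2. Compactness and Reduction to Splines

We regard $\mathcal F$ as a subset of the Hilbert space $E=L^2(\Theta\times[0,\infty),e^{-t}dt\,d\omega)$, and put $\mathcal F_b=\{f\in\mathcal F:m(f)\le b\}$. The objective need not be upper semicontinuous, but it becomes so once its growth rate is subtracted.

**Proposition 2.** *For $b<\infty$ and $g\in\mathcal H$, the set $\mathcal F_b$ is weakly compact, and $f\mapsto\langle g-\lambda(g),f\rangle$ is weakly upper semicontinuous on it.*

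*Proof.* See Appendix A. ∎

Mass can be lost in weak limits, so the critical case needs its own argument.

**Lemma 3.** *If $\beta^*<\infty$, some element of $\mathcal K$ has mass $\beta^*$.*

*Proof.* See Appendix A. ∎

**Proposition 3.** *Let $f\in\mathcal F$, let $\mathbf g\in\mathcal H^n$, and put $\tau(f)=(m(f),\langle\mathbf g,f\rangle)$.*

1. *If $d\ge2$, then $\tau(f)=\tau(f')$ for some $D$-spline $f'$.*
2. *If $d=1$, then $\tau(f)$ is a convex combination of values of $\tau$ at $D$-splines. Also, if a real function $J$ is integrable for the measure $Q$ of $f$, there is a $(D+1)$-spline of mass $m(f)$ whose measure $Q'$ satisfies $\int J\,dQ'\ge\int J\,dQ$.*

*Proof.* See Appendix A. ∎

**Proof of Theorem 1.** By Proposition 2, the nested sets $\mathcal F_b$, $b>\beta_0$, have a common element. Since $\mathcal F$ is convex and its masses are unbounded, $m(\mathcal F)=[\beta_0,\infty)$.

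Let $h\in\mathcal H$. The function $Z$ is concave and $|Z(\beta)|\le C_h\beta$, so $s=\lim_{\beta\to\infty}Z(\beta)/\beta$ exists. The quantity $\Phi_h(\lambda)=\sup_\beta(Z(\beta)-\lambda\beta)$ is finite for $\lambda>s$ and infinite for $\lambda<s$. Hence $s=\lambda^*$ by Lemma 2. The function $V(\beta)=Z(\beta)-\lambda^*\beta$ is concave and $V(\beta)/\beta\to0$, so $V$ is non-decreasing. With Proposition 2 this gives
$$V(\beta)=\max_{f\in\mathcal F_\beta}L(f).\tag{5}$$

*Part 1.* Let $f$ attain (5). If $m(f)=\beta$, it is optimal. Otherwise $V(m(f))=V(\beta)$, so $V$ is constant on $[m(f),\infty)$ and $f\in\mathcal K$. The set $\mathcal K$ also contains an element of mass at least $\beta$, by Lemma 3 if $\beta^*<\infty$ and by definition otherwise. A convex combination of the two has mass $\beta$ and is optimal. Proposition 3, with $J=H$ when $d=1$, turns an optimal solution into an optimal $N$-spline.

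*Part 2.* Here $V=\max_{\mathcal F}L$ on $[\beta^*,\infty)$, which is the stated formula. An optimal solution would belong to $\mathcal K$ and have mass above $\beta^*$, so none exists. By Proposition 2, every weak limit point of a maximizing sequence lies in $\mathcal K$ and hence has mass at most $\beta^*$. Integration over $T\cap\{|x|\le R\}$ is a continuous linear functional on $E$, and the bound on the escaping mass follows.

Lemma 3 and Proposition 3 give a $D$-spline $f^*\in\mathcal K$ of mass $\beta^*$. When $d=1$, this is because each spline with positive weight in the convex combination must lie in $\mathcal K$, and must then have mass $\beta^*$. Choose $e_k\in\mathcal F$ with
$$m(e_k)=\beta^*+2^k(\beta-\beta^*),\qquad L(e_k)\ge L(f^*)-1 .$$
The mixture $(1-2^{-k})f^*+2^{-k}e_k$ has mass $\beta$ and objective at least $Z(\beta)-2^{-k}$.

If $d\ge2$, take $e_k$ to be a $D$-spline by Proposition 3. Lyapunov's theorem (Fact 2 in the Appendix) gives $B_k\subset\Theta$ of measure $2^{-k}\omega(\Theta)$ such that using $e_k$ on $B_k$ and $f^*$ elsewhere reproduces the mass and objective of the mixture. These pastings converge to $f^*$ almost everywhere by the Borel–Cantelli lemma.

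If $d=1$, let $Q^*$ represent $f^*$ and put $\chi(y)=\min\{1,\operatorname{dist}(y,\operatorname{supp}Q^*)\}$. Apply Proposition 3 to the mixture with $J=H-\chi$. We obtain feasible $(D+1)$-splines whose measures satisfy
$$\int H\,dQ_k-\int\chi\,dQ_k\ge Z(\beta)-2^{-k}(1+c_0).$$
Since $\int H\,dQ_k\le Z(\beta)$, the sequence is maximizing and $\int\chi\,dQ_k\to0$. The $D$th moments are bounded, so the sequence is tight and $y^{D-1}$ is uniformly integrable. Each limit point therefore has moments $c$ and lives on the at most $D$ atoms of $Q^*$. It equals $Q^*$ because Vandermonde matrices are invertible. Pointwise convergence follows from (4).

Finally, let $h\notin\mathcal H$ be bounded below. Lemma 2 gives $f\in\mathcal F$ with $\langle h,f\rangle=\infty$. For $\beta>\beta_0$ and small $\epsilon>0$, there is $f'\in\mathcal F$ of mass $(\beta-\epsilon m(f))/(1-\epsilon)$. Then $\epsilon f+(1-\epsilon)f'$ is feasible with infinite objective. ∎

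## 5. Optimization Procedure for Convex Tails

Let $D=2$ and $\mu=\eta/\nu$. For $0\le y_1\le\mu(\theta)<y_2$, define
$$W_\theta[G](y_1,y_2)=\nu(\theta)\,\frac{(y_2-\mu(\theta))G(y_1)+(\mu(\theta)-y_1)G(y_2)}{y_2-y_1}.$$
This is the integral of $G$ against the measure on $\{y_1,y_2\}$ with moments $c(\theta)$. Let $\varphi_\theta(\lambda)$ be the supremum of $W_\theta[H_\theta-\lambda M_\theta]$ over such pairs, and let $S_\theta$ be the set of pairs attaining $\varphi_\theta(\lambda^*)$.

**Theorem 3.** *Let $D=2$ and $h\in\mathcal H$.*

1. *We have $\beta_0=\int\nu M_\theta(\mu)\,d\omega$ and $Z(\beta_0)=\int\nu H_\theta(\mu)\,d\omega$. For $\beta>\beta_0$,*
$$Z(\beta)=\min_{\lambda\ge\lambda^*}\Big\{\lambda\beta+\int\varphi_\theta(\lambda)\,d\omega\Big\}.\tag{6}$$
2. *If $S_\theta$ is empty on a set of positive measure, then $\beta^*=\infty$. Otherwise*
$$\beta^*=\int\sup_{S_\theta}W_\theta[M_\theta]\,d\omega.\tag{7}$$
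3. *If $a,\eta,\nu$ are continuous, then $Z(\beta)$ is unchanged when $f$ is required to be continuous on $T$.*

*Proof.* See Appendix B. ∎

**Algorithm 1** (inputs $h\in\mathcal H$, $a,\eta,\nu$ and $\beta>\beta_0$).

1. Compute $\lambda^*$ from (2) or Proposition 1.
2. Solve the scalar convex program (6) to obtain the bound.
3. Compute $\beta^*$ from Part 2 of Theorem 3. The bound is attained if and only if $\beta\le\beta^*$.

## 6. Formulation with Additional Moment Information

Data may supply a constraint $\langle\mathbf g,f\rangle\in\mathbb S$ for some $\mathbf g\in\mathcal H^n$ and $\mathbb S\subset\mathbb R^n$. Once the objective is included among the coordinates of $\mathbf g$, every such program is governed by the set
$$\mathcal R_\beta=\{\langle\mathbf g,f\rangle:f\in\mathcal F,\ m(f)=\beta\}.$$
By Lemma 2, $u\mapsto\lambda(u\cdot\mathbf g)$ is the support function of a non-empty compact convex set $\Lambda\subset\mathbb R^n$.

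**Theorem 4.** *Let $\beta\ge\beta_0$.*

1. *If $d\ge2$, every point of $\mathcal R_\beta$ is realized by a $D$-spline of mass $\beta$. Thus, for any $n$ and any $\mathbb S$, restricting to $D$-splines changes neither the optimal value nor its attainment.*
2. *In every dimension,*
$$\overline{\mathcal R_\beta}=\{\langle\mathbf g,f\rangle+(\beta-m(f))p:\ f\in\mathcal F_\beta,\ p\in\Lambda\}.$$

*Proof.* Part 1 is Proposition 3. In Part 2, both sides are convex, and (5) applied to $h=u\cdot\mathbf g$ shows that their support functions agree. It remains to show that the right side is closed. Let points $z_k$ of it, associated with $f_k$, converge to $z$. Pass to a subsequence with $f_k\to f\in\mathcal F_\beta$ weakly. For each $u$, write $\lambda_u=\lambda(u\cdot\mathbf g)$. Then
$$u\cdot z_k\le\langle u\cdot\mathbf g-\lambda_u,f_k\rangle+\beta\lambda_u .$$
Proposition 2 gives $u\cdot(z-\langle\mathbf g,f\rangle)\le(\beta-m(f))\lambda_u$ for all $u$. This means that $z-\langle\mathbf g,f\rangle\in(\beta-m(f))\Lambda$. ∎

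Part 2 is a counterpart of the slack variable of Mottet and Lam (2017) that holds in all dimensions and needs no limits at infinity.

## 7. Examples

### 7.1. Example 1 Revisited

Take $D=2$ and $\eta=\nu=1$, so that $\beta_0=1/2$ and $\lambda^*=1$. The function $H-M$ equals $y^2/2$ on $[0,1]$ and $1-(2-y)^2/2$ on $[1,3]$, and has slope $-1$ afterwards. The line $(2-\sqrt2)y$ majorizes it and touches it only at $0$ and $\sqrt2$. Hence $S=\{(0,\sqrt2)\}$, and (7) gives $\beta^*=1/\sqrt2$. The worst case is attained for $1/2\le\beta\le1/\sqrt2$. For larger $\beta$ it is not attained, and $Z(\beta)=\beta+2-\sqrt2$.

### 7.2. Example 2 Revisited

Take $D=2$ and $a\equiv1$. On the ray at angle $\alpha$,
$$H_\theta(y)/M_\theta(y)=y/(3+y)\qquad\text{for }0<y\le|\sin\alpha|^{-1}-1 .$$
For $\lambda<1$ and small $\alpha$, this gives $R_\lambda\ge|\sin\alpha|^{-1}-1$, which is not square integrable. Since $h\le1$, Proposition 1 yields $\lambda^*=1$, although the growth rate on almost every individual ray is $0$.

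As $h<1$, the function $H_\theta-M_\theta$ is strictly concave. Its maximizing pairs all have $y_1=\mu$, so $\beta^*=\beta_0$. The worst case is therefore not attained for any $\beta>\beta_0$, contrary to what the univariate criterion suggests.

## 8. Conclusion

We determined when a worst-case tail exists, how much mass escapes when it does not, and which densities occur as unique worst cases, in every dimension and for every order $D\ge2$. The model has two limitations. It depends on a chosen centre, a sensitivity that Lam, Liu and Zhang (2021) point out for ray-based conditions. It also requires boundary data in every direction, whose statistical estimation we have not studied.

## Appendix A. Proofs for Section 4

We use four published results.

**Fact 1 (Richter 1957).** Given a finite non-negative measure and finitely many real integrable functions, some finitely supported non-negative measure gives them the same integrals.

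**Fact 2 (Lyapunov; Dvoretzky, Wald and Wolfowitz 1951).** Let $\omega$ be finite and non-atomic, let $V_1,\dots,V_r$ be integrable $\mathbb R^p$-valued functions, and let $\alpha_1,\dots,\alpha_r\ge0$ be measurable with sum $1$. There is a measurable partition $(B_l)$ with $\sum_l\int_{B_l}V_l\,d\omega=\sum_l\int\alpha_lV_l\,d\omega$.

**Fact 3 (Lusin; Jankov–von Neumann; see Kechris 1995).** A Borel subset of $\Theta\times\mathbb R^p$ has an $\omega$-measurable projection on $\Theta$. If almost all its sections are non-empty, some Borel map selects a point from almost every section.

**Fact 4 (Hobby and Rice 1965).** For any $D$ integrable functions on a compact interval, there is a $\{\pm1\}$-valued step function with at most $D$ sign changes that is orthogonal to all of them.

Convergence of measures against bounded continuous functions is called *narrow*, to distinguish it from weak convergence in $E$.

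**Proof of Lemma 1.** For almost every $\theta$, the monotone function $f_\theta$ is integrable and so tends to zero. Its monotone derivatives then tend to zero in turn. Define
$$Q_\theta((t,\infty))=(-1)^{D-1}f^{(D-1)}_{\theta,+}(t),$$
and add an atom at $0$ to make the total mass $c_0(\theta)$. This is a Borel kernel. Integrating $D-1$ times from infinity gives (4).

Conversely, (4) implies
$$(-1)^jf_\theta^{(j)}(t)=\int\frac{(y-t)_+^{D-1-j}}{(D-1-j)!}\,Q_\theta(dy),\qquad0\le j\le D-2,$$
and one more right derivative recovers $Q_\theta((t,\infty))$. This proves $D$-monotonicity and uniqueness, and identifies the boundary conditions with the moment conditions. The formula for $\langle g,f\rangle$ is the Tonelli–Fubini theorem. ∎

**Proof of Lemma 2.** *Step 1: placing an atom anywhere.* We have $v(y)/q(y)\in[0,1]^D$. So for small $\epsilon_0>0$, all vectors $c(\theta)-\epsilon_0v(y)/q(y)$ lie in one compact subset of the interior of $\mathcal C$. Each interior point of $\mathcal C$ is interior to a finitely generated subcone. By compactness, all these vectors lie in the cone generated by finitely many $v(z_j)$, with $z_j\le R_0$, say.

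Represent each vector by the first linearly independent subfamily, in a fixed order, whose cone contains it. This gives measures $P_{\theta,y}$ on $[0,R_0]$, Borel in $(\theta,y)$, such that
$$Q_\theta^y=\epsilon_0\,q(y)^{-1}\delta_y+P_{\theta,y}$$
has moments $c(\theta)$. Every bounded Borel choice $y=y(\theta)$ defines an element of $\mathcal F$. Constant choices $y\to\infty$ and (3) show that the mass is unbounded.

*Step 2: an upper bound.* If $g\ge0$ or $gf$ is integrable, Lemma 1 gives
$$\langle g-\lambda,f\rangle\le C_0\int\psi_\lambda^g\,d\omega.\tag{8}$$
Applied to $|g|$, this shows that every $g\in\mathcal H$ is integrable against all of $\mathcal F$.

*Step 3: the converse.* Suppose that $\langle|g|,f\rangle<\infty$ on $\mathcal F$. Jensen's inequality gives $\int y^D\,dQ_\theta\ge c_1^D/c_0^{D-1}$, so $\beta_0>0$. If Part 1 failed, there would be $f_k$ with $\langle|g|,f_k\rangle\ge2^km(f_k)$. Their mixture with weights proportional to $2^{-k}/m(f_k)$ would have finite mass and an infinite integral of $|g|$. Hence Part 1 holds.

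Constant choices of $y$ in Step 1 show that $\theta\mapsto I_\theta|g|(y)$ is integrable for each $y$. In particular, $I_\theta g$ is finite and continuous for almost every $\theta$. Enumerate the non-negative rationals as $y_1=0,y_2,\dots$, and use the best of the first $n$ on each ray in Step 1. This gives
$$\epsilon_0\int\max_{i\le n}\frac{I_\theta g(y_i)-\lambda M_\theta(y_i)}{q(y_i)}\,d\omega\le\Phi_g(\lambda)+C_0\int\big(I_\theta|g|(R_0)+|\lambda|M_\theta(R_0)\big)\,d\omega .$$
Monotone convergence and (8) prove Part 2. Applying it to $|g|$ with $\lambda=C_g$ shows that $g\in\mathcal H$.

Finally, $\Phi_g(C_g)\le0$, while $\Phi_g(\lambda)=\infty$ for $\lambda<-C_g$ because the mass is unbounded. So $\lambda(g)$ is finite. Sublinearity follows from $\Phi_{g+g'}(\lambda+\lambda')\le\Phi_g(\lambda)+\Phi_{g'}(\lambda')$ and $\Phi_{sg}(s\lambda)=s\Phi_g(\lambda)$ for $s>0$. ∎

**Proof of Proposition 1.** Let $d=1$. Since $M(y)/q(y)\to\infty$, for locally integrable $g$ the number $\psi^g_\lambda$ is finite when $\lambda>\limsup Ig/M$ and infinite when $\lambda<\limsup Ig/M$. The description of $\mathcal H$ then follows from
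$$(y/2)^{D-1}\int_0^{y/2}|h(a+t)|\,dt\le(D-1)!\,I|h|(y)\le y^{D-1}\int_0^y|h(a+t)|\,dt .$$

Now let $d$ be arbitrary and $h$ bounded. By (3), $M_\theta/q$ is bounded on $[0,1]$ and comparable to $y^d$ on $[1,\infty)$, uniformly in $\theta$. Therefore, for some constant $C$,
$$\psi^h_\lambda\le C(\|h\|_\infty+|\lambda|)(1+R_\lambda^d).$$
If $\lambda'>\lambda$ and $R_{\lambda'}(\theta)>1$, evaluating at points where $H_\theta>\lambda'M_\theta$ gives $\psi^h_\lambda\ge C^{-1}(\lambda'-\lambda)R_{\lambda'}^d$. The two inequalities prove the formula. ∎

**Proof of Proposition 2.** The set $\mathcal F$ is bounded in $E$, since $0\le f_\theta\le\eta_0(\theta)$. Bounded, convex, norm-closed subsets of $E$ are weakly compact. It therefore suffices to take $f_k\in\mathcal F_b$ with $f_k\to f$ in norm and $\langle g-\lambda(g),f_k\rangle\ge z$, and to show that $f$ lies in $\mathcal F_b$ and satisfies the same inequality.

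Pass to a subsequence such that $f_{k,\theta}\to f_\theta$ in $L^2(e^{-t}dt)$ for almost every $\theta$. By Fatou's lemma, also $\liminf_km_\theta(f_k)<\infty$ almost everywhere. Fix such a $\theta$ and any subsequence on which $m_\theta(f_k)$ is bounded. By (3), the measures $Q_{k,\theta}$ are tight along it and $y^{D-1}$ is uniformly integrable. Every narrow limit point thus has moments $c(\theta)$ and represents $f_\theta$ through (4) for almost every $t$. Only one measure $Q_\theta$ does so. Consequently,
$$Q_{k,\theta}\to Q_\theta\ \text{ narrowly along every subsequence on which }m_\theta(f_k)\text{ is bounded.}\tag{9}$$
Replace $f$ by its Borel version $\limsup_nn\int_t^{t+1/n}f_\theta$, so that (4) holds for all $t$. We have $\int M_\theta\,dQ_\theta\le\liminf_km_\theta(f_k)$, and Fatou's lemma gives $f\in\mathcal F_b$.

Take $\lambda>\lambda'>\lambda(g)$ and put $G_\theta=I_\theta g-\lambda M_\theta$. Then
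$$G_\theta\le\psi^g_{\lambda'}(\theta)\,q-(\lambda-\lambda')M_\theta .$$
For almost every $\theta$, the function $G_\theta$ is therefore continuous and bounded above, and
$$\int G_\theta\,dQ_{k,\theta}\le C_0\psi^g_{\lambda'}(\theta)-(\lambda-\lambda')m_\theta(f_k).$$
If the upper limit of the left side is not $-\infty$, then $m_\theta(f_k)$ is bounded along a subsequence realizing it. By (9) and the portmanteau theorem,
$$\limsup_k\int G_\theta\,dQ_{k,\theta}\le\int G_\theta\,dQ_\theta .$$
The reverse Fatou lemma, with majorant $C_0\psi^g_{\lambda'}$, yields
$$\langle g-\lambda,f\rangle\ge\limsup_k\langle g-\lambda,f_k\rangle\ge z-(\lambda-\lambda(g))b .$$
Let $\lambda\downarrow\lambda(g)$. ∎

**Proof of Lemma 3.** *Step 1: every $f\in\mathcal K$ has bounded support on almost every ray.* Suppose not. A measure with infinite support has a positive definite Gram matrix for $v$. So there are $r,\delta>0$ and a set $B$ of positive measure on which $Q_\theta$ has unbounded support and
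$$\Gamma_\theta:=\int_{[0,r]}vv^\top dQ_\theta\succeq\delta\,\mathrm{Id}.$$
For $R>r$ and $\theta\in B$, put
$$n_\theta=\int_{(R,\infty)}q\,dQ_\theta>0,\qquad\rho_\theta=n_\theta^{-1}Q_\theta|_{(R,\infty)},\qquad p_\theta(y)=v(y)^\top\Gamma_\theta^{-1}\int v\,d\rho_\theta .$$
Since $\int v\,d\rho_\theta\in[0,1]^D$, we have $|p_\theta|\le C_1$ on $[0,r]$, with $C_1$ independent of $\theta$ and $R$. Choose $B_R\subset B$ of measure at least $\omega(B)/2$ on which $n_\theta$ is bounded away from zero. Define
$$Q'_\theta=Q_\theta+C_1^{-1}\big(\rho_\theta-p_\theta\mathbf 1_{[0,r]}Q_\theta\big)\quad\text{on }B_R,$$
and $Q'_\theta=Q_\theta$ elsewhere.

This kernel is non-negative, has moments $c(\theta)$, and satisfies $Q'\le\gamma Q$ for some constant $\gamma>1$. It defines $f'\in\mathcal F$, and $f''=(\gamma f-f')/(\gamma-1)$ also belongs to $\mathcal F$. The maximizer $f$ is a strict convex combination of $f'$ and $f''$, so $f'\in\mathcal K$. But
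$$m(f')\ge\frac{\omega(B)}{2C_1}\inf_{\theta,\ y>R}\frac{M_\theta(y)}{q(y)},$$
which tends to infinity with $R$ by (3). This contradicts $\beta^*<\infty$.

*Step 2: attainment.* The set $\mathcal K$ is closed under pasting, since the values of $L$ at two complementary pastings add up to $2\max L$. We can therefore choose $f_k\in\mathcal K$ with $m(f_k)\to\beta^*$ and $m_\theta(f_k)$ non-decreasing in $k$. The mixture $\sum_k2^{-k}f_k$ belongs to $\mathcal K$, with Part 1 of Lemma 2 justifying termwise integration. By Step 1, for almost every $\theta$ all the $Q_{k,\theta}$ live on one compact interval.

The set $\mathcal K\subset\mathcal F_{\beta^*}$ is weakly compact by Proposition 2. By Mazur's lemma, there are convex combinations $\tilde f_k$ of $\{f_j:j\ge k\}$ converging in norm to some $f\in\mathcal K$. Along a subsequence, (9) and the common compact supports give
$$m_\theta(f)=\lim_km_\theta(\tilde f_k)\ge m_\theta(f_j)$$
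for every $j$ and almost every $\theta$. Hence $m(f)=\beta^*$. ∎

**Proof of Proposition 3.** First consider one ray, and let $G$ be a $Q_\theta$-integrable function with values in $\mathbb R^p$. By Fact 1, we may replace $Q_\theta$ by a finitely supported measure with the same integrals of $v$ and $G$. The non-negative measures on that support with moments $c(\theta)$ form a polytope defined by $D$ equations, so its vertices have at most $D$ atoms. Carathéodory's theorem gives
$$\int G\,dQ_\theta=\sum_{l=1}^{p+1}\alpha_l\int G\,dQ^l_\theta,\tag{10}$$
where $\alpha$ is a probability vector and each $Q^l_\theta$ has moments $c(\theta)$ and at most $D$ atoms.

For $d=1$, this proves the first assertion. For the second, apply Fact 1 to $v,M,J$. Then maximize the integral of $J$ over measures on the resulting support, subject to the $D+1$ equations for $v$ and $M$. An optimal vertex has at most $D+1$ atoms.

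For $d\ge2$, let $G_\theta$ list the transforms under $I_\theta$ of $1$ and of the positive and negative parts of each $g_i$. Equation (10) and the moment equations are Borel conditions on $\theta$ and finitely many weights and atoms. By Fact 3, these can be chosen measurably.

Up to a null set, partition $\Theta$ into countably many Borel sets on each of which all the vectors $V_l(\theta)=\int G_\theta\,dQ^l_\theta$ are bounded. Surface measure is non-atomic, so Fact 2 applies on each set. It gives a Borel index $l(\theta)$ with
$$\int V_{l(\theta)}(\theta)\,d\omega=\iint G_\theta\,dQ_\theta\,d\omega .$$
Summing over the partition is legitimate because all coordinates are non-negative. The kernel $Q_\theta^{l(\theta)}$ defines the required $D$-spline. ∎

**Proof of Theorem 2.** Statement 2 implies Statement 3, and Statement 3 implies Statement 1 by Theorem 1. Assume Statement 1 and fix a ray on which $Q_\theta$ has atoms $y_1<\dots<y_n$, with $n\le N$. We construct $B\le0$ that vanishes exactly at these atoms and satisfies $B^{(D)}=sw_\theta$ almost everywhere, where $s$ takes values $\pm1$.

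On a gap $[y_i,y_{i+1}]$, use Fact 4 to choose $s$ orthogonal to $t^jw_\theta(t)$ for $0\le j<D$. Set
$$B(y)=\int_{y_i}^y\frac{(y-t)^{D-1}}{(D-1)!}s(t)w_\theta(t)\,dt .$$
Then $B,\dots,B^{(D-1)}$ vanish at both endpoints. If $B$ had an interior zero, repeated use of Rolle's theorem would give $B^{(D-1)}$ at least $D+2$ distinct zeros in the closed gap. This is impossible, because $B^{(D-1)}$ consists of at most $D+1$ strictly monotone pieces. After reversing $s$ if necessary, $B<0$ inside the gap.

For $y>y_n$ and for $0\le y<y_1$, respectively, put
$$B(y)=-\int_{y_n}^y\frac{(y-t)^{D-1}}{(D-1)!}w_\theta\,dt,\qquad B(y)=-\int_y^{y_1}\frac{(t-y)^{D-1}}{(D-1)!}w_\theta\,dt .$$
These correspond to $s=-1$ and $s=(-1)^{D+1}$. The pieces join with $D-1$ continuous derivatives, so $I_\theta s-B$ is a polynomial of degree less than $D$. By Fact 3, the atoms and switching points can be chosen measurably in $\theta$. The sign on each gap is fixed by requiring $B<0$ at its midpoint. Put $s=-1$ on the remaining null set of rays.

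Let $A=\{s=1\}$, so that $\mathbf 1_A=(1+s)/2$. Any feasible $f'$ has the same mass as $f$, and its kernel has the same moments as $Q$. Therefore
$$\langle\mathbf 1_A,f'\rangle-\langle\mathbf 1_A,f\rangle=\tfrac12\iint B_\theta\,dQ'_\theta\,d\omega\le0 .$$
Equality forces $Q'_\theta$ to live on the atoms of $Q_\theta$ almost everywhere. For $d\ge2$, the $D$ moment equations then determine the weights. For $d=1$, the mass supplies the additional moment of order $D$, and these $D+1$ equations determine them. So $f'=f$.

When $d\ge2$ and $D=2$, there is at most one gap, and $s=-1$ outside it. Inside it, $s=-1$ near both endpoints, because $B<0$ in the gap and $B=B'=0$ at its ends. With at most two sign changes, $\{s=1\}$ is an interval. ∎

**Proof of Corollary 1.** Let $\nu P$ represent the common profile of $f_0$, so that $P$ is a probability measure with mean $\mu=\eta/\nu$. If $P=\delta_\mu$, apply Theorem 2 to $f_0$. Otherwise we use the two-point decomposition familiar from the Skorokhod embedding. Put
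$$\gamma=\int(y-\mu)_+\,dP=\int(\mu-y)_+\,dP>0,$$
$$\pi(dy_1,dy_2)=\gamma^{-1}(y_2-y_1)\mathbf 1\{y_1\le\mu<y_2\}\,P(dy_1)P(dy_2).$$
Let $P_{y_1,y_2}$ be the law on $\{y_1,y_2\}$ with mean $\mu$. Direct integration gives $\int P_{y_1,y_2}\,d\pi=P$, so $\pi$ is a probability measure.

Normalized surface measure is non-atomic, so some Borel map $\theta\mapsto(y_1,y_2)$ has law $\pi$ under it. The kernel $\nu P_{y_1(\theta),y_2(\theta)}$ defines a $2$-spline whose spherical average is $f_0$. Apply Theorem 2 to this spline. ∎

## Appendix B. Proofs for Section 5

**Proof of Theorem 3.** *Part 1.* The function $M_\theta$ is strictly convex. By Jensen's inequality, $\nu\delta_\mu$ is the unique kernel of least mass, which gives $\beta_0$ and $Z(\beta_0)$.

We next show that
$$\Phi_h(\lambda)=\int\varphi_\theta(\lambda)\,d\omega\qquad\text{for every }\lambda.\tag{11}$$
By (10), $\int(H_\theta-\lambda M_\theta)\,dQ_\theta\le\varphi_\theta(\lambda)$ almost everywhere, for each $f\in\mathcal F$. For the reverse inequality, enumerate the pairs $(s\mu,s'\mu)$ with rational $0\le s\le1<s'$. Each defines an element of $\mathcal F$. Paste the first $n$ by using the best on each ray. Continuity of $H_\theta$ and $M_\theta$ and monotone convergence give (11).

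We always have $Z(\beta)\le\lambda\beta+\Phi_h(\lambda)$. For $\beta>\beta_0$, equality holds when $\lambda$ is a supergradient of the finite concave function $Z$ at $\beta$. Then $\Phi_h(\lambda)<\infty$, so $\lambda\ge\lambda^*$. This proves (6).

*Part 2.* Let $\sigma(\theta)=\sup_{S_\theta}W_\theta[M_\theta]$, which is $\omega$-measurable by Fact 3. Suppose first that $\mathcal K$ is non-empty, and take $f\in\mathcal K$. By (11), its kernel attains $\varphi_\theta(\lambda^*)$ almost everywhere. Apply (10) to $(H_\theta,M_\theta)$. Every measure with positive weight also attains $\varphi_\theta(\lambda^*)$, so $S_\theta\ne\emptyset$ and $m_\theta(f)\le\sigma(\theta)$. Hence $\beta^*\le\int\sigma\,d\omega$.

Conversely, use Fact 3 to select pairs in $S_\theta$ with ray mass at least $\min\{n,\sigma(\theta)-1/n\}$. Use them on the rays where their mass is at most $j$, and use $f$ elsewhere. The result belongs to $\mathcal K$. Letting $j\to\infty$ and then $n\to\infty$ proves (7).

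Now suppose that $\mathcal K$ is empty, so that $\beta^*=\infty$. If $S_\theta$ were non-empty almost everywhere and $\sigma$ were integrable, a measurable selection would have finite mass and belong to $\mathcal K$. So the assertion holds in this case too.

*Part 3.* The elements defined by the pairs $(s\mu,s'\mu)$ are now continuous on $T$. In a finite pasting of them, replace the indicators by continuous partitions of unity that converge to them almost everywhere. By dominated convergence and the proof of (11), $\Phi_h$ is unchanged when restricted to continuous elements.

These elements form a convex set whose masses fill $[\beta_0,\infty)$, as the choices $s=1$ and $s=0$, $s'\to\infty$ show. Their value function is thus finite and concave, and has the same conjugate as $Z$. The two functions agree on $(\beta_0,\infty)$. At $\beta_0$, the only feasible density is continuous. ∎
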